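# LEDGER: The Query Budget for Bounded Regret in Online Generative Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that routes prompts to generative models can occasionally afford to run all of them. The BALROG paper claims that $T/\log T$ such queries give poly-logarithmic regret over $T$ rounds, for Lipschitz rewards with intrinsic dimension $d$ and margin exponent $\alpha$. We show that this is false as stated. Its proof needs ties between models to be excluded, and it needs a query to benefit the round in which it is made.

With these two corrections we prove a much stronger result. Our algorithm, LEDGER, has regret at most $1/T$ with $\widetilde O(T^{1-\kappa})$ queries, where $\kappa=\min\{\frac{\alpha}{d+1},\frac{2\alpha+1}{2d+4}\}$. It knows neither $d$ nor $\alpha$, and the exponent is optimal. For $2\alpha<d+1$ we determine the trade-off between regret and budget. It has three phases, and bounded regret takes $\Theta(T(\log T/T)^{\alpha/(d+1)})$ queries. We also determine the minimax regret up to constants under the original assumptions, which allow ties.

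## 1 Introduction

The best generative model for one prompt is often not the best for the next, so a deployed system has to learn where to send each prompt. BALROG (Anonymous) treats this task as a non-parametric contextual bandit in which a limited number of rounds, called queries, reveal the rewards of all models. Its Theorem 4.2 asserts regret at most
$$C(\log T)^{\frac{d+2}{\alpha}+\frac{d+2}{2}}\quad\text{with budget } B=T/\log T. \tag{1}$$

Two steps of that proof go beyond the stated setting. The argument after its Equation 34 charges nothing for queried rounds, although the algorithm chooses its model before querying. Its Equation 37 applies the margin condition to exact ties, which the condition does not cover. We show that both steps are essential.

It remains to find out what queries can achieve. A system that has generated every output can deliver the best one, as in Figure 11 of the BALROG paper. A query then helps in one of two ways. If the realized rewards are close to each other, their mean differences are easy to estimate. If they are far apart, the best output beats the best model's mean, and this surplus pays for mistakes in other rounds.

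Our contributions are the following.

- **Smaller regret from a smaller budget.** Without ties, we replace the poly-logarithm in (1) by $1/T$ and reduce the budget by a power of $T$ (Theorem 4.2).
- **Matching lower bounds.** We identify the optimal budget exponent for every $\alpha\le d$, and the trade-off curve for $2\alpha<d+1$ (Theorem 4.3).
- **The original assumptions.** With ties allowed, we find the minimax regret up to constants (Theorem 4.4). At budget $T/\log T$ it is polynomially below the optimal rate without queries.
- **The original accounting.** If queried rounds simply cost nothing, as in the proof of (1), we again find the exact order of the budget needed for bounded regret (Theorem 4.5).

## 2 Related works

Without queries, the minimax regret is of order $T^{1-(1+\alpha)/(d+2)}$ (Rigollet & Zeevi, 2010; Perchet & Rigollet, 2013). Reeve et al. (2018) attain it up to logarithms on metric spaces with the nearest-neighbor rule underlying BALROG. We use the multiscale elimination scheme of Perchet & Rigollet on a hierarchy of nets resembling a cover tree (Beygelzimer et al., 2006).

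The idea that looking before playing creates a surplus that offsets variance comes from work without contexts. Bhaskara et al. (2023) use it with probes in every round. Russo et al. (2024) obtain regret $\Theta(\min\{\sqrt T,T/B\})$ for experts with $B$ best-action queries. Bacchiocchi et al. (2026) study bandit feedback, and Di Gregorio et al. (2026) study convex losses. Guan (2026), whose term *surplus* we adopt, uses it to fund exploration. These works compete with one fixed action. We compete with the best model for each prompt, so the budget must be divided across locations and scales. To our knowledge, the resulting rates are new.

Non-parametric active learning also concentrates labels where the gap is small (Minsker, 2012; Locatelli et al., 2017), and its label complexities suggest the exponent in Theorem 4.5. Huang et al. (2019) study the number of labels needed for bounded regret over VC classes. These analyses do not use a surplus.

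Our estimator uses predictable weights, as in Waudby-Smith & Ramdas (2024), with a recursion designed to avoid logarithmic losses. Our lower bounds start from the hypercube method of Audibert & Tsybakov (2007) and a four-point reward law adapted from Russo et al. (2024).

## 3 Problem Definition

Let $(\mathcal X,\rho)$ be a separable metric space of prompts and $\mathcal G$ a set of $G\ge2$ models. The pairs $(X_t,Y_t)$ are i.i.d., with $X_t\sim\mu$ and $Y_t\in[0,1]^{\mathcal G}$. The coordinates of $Y_t$ may be dependent. Write
$$f_g(x)=\mathbb E[Y^g\mid X=x],\qquad f^*=\max_g f_g,\qquad \Delta_g=f^*-f_g .$$

After seeing $X_t$, the learner either chooses $g_t$ and observes $Y_t^{g_t}$, or queries, observes $Y_t$, and then chooses $g_t$. The set $\mathcal Q$ of queried rounds must satisfy $|\mathcal Q|\le B$. Three notions of regret, which coincide without queries, now differ:
$$R=\mathbb E\sum_{t\le T}\big(f^*(X_t)-Y_t^{g_t}\big),\qquad R^{\rm un}=\mathbb E\sum_{t\notin\mathcal Q}\Delta_{g_t}(X_t),\qquad R^{\rm id}=\mathbb E\sum_{t\le T}\Delta_{g_t}(X_t).$$

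Our main object is $R$, which measures the reward delivered and is the definition of Reeve et al. (2018). The bound (1) is stated for $R^{\rm id}$, which scores only the identity of the chosen model. Its proof concerns the unqueried regret $R^{\rm un}$.

The *surplus* at $x$ is $\gamma(x)=\mathbb E[\max_gY^g\mid X=x]-f^*(x)\ge0$. It need not be smooth or positive. Every learner satisfies
$$R\ \ge\ R^{\rm un}-\mathbb E\sum_{t\in\mathcal Q}\gamma(X_t), \tag{2}$$
with equality if it delivers a best output on every query.

Assumptions A.1–A.4 in the appendix are those of BALROG, and A.5 excludes ties. Throughout, $0<\alpha\le d$; a margin condition with a larger exponent implies one with exponent $d$. The constants $c,C>0$ depend only on $G$ and the parameters in the assumptions.

## 4 The LEDGER algorithm

The algorithm has a depth $J$ and confidence parameters $L_0,\dots,L_J\ge1$. Let $\lambda$ be the Lipschitz constant, $\epsilon_\ell=2^{-\ell}$, and $r_\ell=\epsilon_\ell/(64\lambda)$.

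### 4.1 Local reward estimation

**Neighborhoods.** When $X_t$ arrives, visit the levels $\ell=0,\dots,J$ in order. If no level-$\ell$ node has its center within $r_\ell$ of $X_t$, create one centered at $X_t$. For $\ell\ge1$, its parent is the oldest level-$(\ell-1)$ node centered within $r_{\ell-1}$ of $X_t$.

The *path* of round $t$ consists of the oldest level-$J$ node centered within $r_J$ of $X_t$, together with its ancestors. Nodes and paths depend only on the prompts.

**Candidates.** Nodes are initially open. A round is served by the open node of lowest level on its path. Nodes at level 0 have candidate set $A_v=\mathcal G$, and other nodes inherit their candidate set from a closed parent. A node is *contested* if $|A_v|\ge2$.

**Weights.** Consider a contested node $v$ at level $\ell$, and put $a=\epsilon_\ell/32$. The *spread* $\xi_i$ of its $i$-th query is the largest minus the smallest reward among the models in $A_v$. That query receives weight
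$$\eta_i=\frac1{2+s_i},\qquad\text{where } s_1=0,\quad s_{i+1}=(1-a)s_i+\xi_i. \tag{3}$$

**Closing.** A contested node at level $\ell<J$ closes as soon as one of the following holds.

1. Its total weight reaches $L_\ell/a$. Then $\hat f_g$ is the weighted mean of the queried rewards of $g$ at this node.
2. Each candidate has had $\lceil128L_\ell/\epsilon_\ell^2\rceil$ unqueried plays at this node. Then $\hat f_g$ is the mean reward of $g$ on those plays.

All its present and future children receive the candidate set
$$\{g\in A_v:\hat f_g\ge\max_{g'\in A_v}\hat f_{g'}-\epsilon_\ell/4\}.$$
No other node ever closes.

### 4.2 Active Querying

At level $\ell$, let $q_\ell$ be the number of past queries and $V_\ell$ their total spread. Let $N_\ell$ count the rounds served by contested nodes of that level, including the current round. We use two triggers.

**Surplus.** Query if $V_\ell<2G\epsilon_\ell N_\ell+L_\ell$. Here $J=\lceil\log_2T\rceil$, and all $L_\ell$ equal $L=\log(4G^2T^3(J+1))$.

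**Quota.** Query if $q_\ell<b_\ell$. The quotas satisfy $\sum_\ell b_\ell\le B$ and are set from the class parameters in Appendix A.4.

**Algorithm 1: LEDGER**
```
for t = 1, ..., T:
    observe X_t, update the nodes, find the serving node v
    if A_v is a singleton:
        play its model
    else:
        if the trigger fires and budget remains:
            query, deliver a best output, update the weights (3)
        else:
            play the next model of A_v in cyclic order
        close v if a closing condition holds
```

### 4.3 Theoretical Analysis

#### 4.3.1 Regret Guarantee

Upper bounds hold on every separable metric space. Lower bounds, and hence the two-sided statements, are for large $T$ on $[0,1]^d$ with the sup norm. They allow any $G\ge2$ and any class constants with $\lambda\ge1$, $C_d\le4^{-d}$, $R_{\mathcal X}\le1$, and $C_\alpha$ at least a constant depending on $d,\alpha$.

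We first record why (1) needs correction. The argument is the classical one for full feedback.

**Proposition 4.1.** *For every learner, even with $B=T$, some instance satisfying A.1–A.5 has $R^{\rm id}\ge cT^{1-\frac{1+\alpha}{d+2}}$.*

**Theorem 4.2 (Vanishing regret).** *Assume A.1–A.5 and $T\ge2$. Suppose that*
$$B\ge CT\Big(\frac{\log T}{T}\Big)^{\kappa},\qquad \kappa=\min\Big\{\frac{\alpha}{d+1},\frac{2\alpha+1}{2d+4}\Big\},$$
*with one more factor $\log T$ if $2\alpha=d+1$. Then LEDGER with the Surplus trigger has $R\le1/T$.*

Let $R_\star(T,B)$ be the minimax value of $R$ under A.1–A.5, and set
$$B_1=T^{1-\frac{2\alpha+1}{2d+4}},\qquad B_2=T^{1-\frac{\alpha}{d+1}},\qquad B_3=T^{1-\frac{\alpha}{d+2}}.$$
We write $x\asymp ye^{-\Theta(z)}$ for $cye^{-Cz}\le x\le Cye^{-cz}$.

**Theorem 4.3 (Trade-off without ties).** *If $2\alpha<d+1$, then*
$$R_\star(T,B)\asymp\begin{cases}
T^{1-\frac{1+\alpha}{d+2}}, & B\le B_1,\\[3pt]
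T\,(T/B^2)^{\frac{1+\alpha}{d+1-2\alpha}}, & B_1\le B\le B_2,\\[3pt]
T^{1-\frac{1+\alpha}{d+1}}\exp\!\big(-\Theta\big((B/B_2)^{\frac{d+1}{\alpha}}\big)\big), & B_2\le B\le cT.
\end{cases}$$
*For every $\alpha\le d$, the first rate holds when $B\le cB_1$.*

The exponent $\kappa$ is therefore always optimal. When $2\alpha<d+1$, so is the logarithmic factor in Theorem 4.2: a sufficiently small constant multiple of that budget forces polynomial regret.

**Theorem 4.4 (Trade-off with ties).** *Under A.1–A.4 alone, for $1\le B\le cT$, the minimax value of $R$ is of order*
$$T\cdot\min\Big\{T^{-\frac1{d+2}},\ (T/B^2)^{\frac1{d+1-\alpha}}+B^{-\frac1{d+1}}\Big\}^{1+\alpha}.$$
*The lower bound also holds for $R^{\rm un}$.*

**Theorem 4.5 (Uncharged queries).** *Under A.1–A.5, for $B\le cT$, the minimax value of $R^{\rm un}$ is*
$$\asymp T^{1-\frac{1+\alpha}{d+2}}\exp\!\big(-\Theta\big((B/B_3)^{\frac{d+2}{\alpha}}\big)\big).$$

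The Quota trigger attains the upper bounds in Theorems 4.3–4.5. Appendix A proves the upper bounds and Appendix B the lower bounds.

#### 4.3.2 Time and Space Complexity of LEDGER

Each level has at most $T$ nodes, and $J=O(\log T)$. A direct implementation uses $O(T^2\log T)$ distance evaluations, $O(GT\log T)$ stored entries, and at most $T+(G-1)B$ generations.

## 5 Evaluation

Our evaluation is theoretical; we ran no experiments. The table shows what holds in place of (1) when $2\alpha<d+1$. This range contains all four estimates of $(\alpha,d)$ in Table 4 of the BALROG paper.

| Regret | Ties | Minimax value at $B=T/\log T$ | Budget for bounded regret |
|---|---|---|---|
| $R^{\rm id}$ | either | $\Theta(T^{1-\frac{1+\alpha}{d+2}})$ | none suffices |
| $R$ | allowed | $\Theta(T(\log T/T)^{\frac{1+\alpha}{d+1}})$ | $\Theta(T)$ |
| $R^{\rm un}$ | excluded | $\exp(-\Theta(T/(\log T)^{\frac{d+2}{\alpha}}))$ | $\Theta(T(\log T/T)^{\frac{\alpha}{d+2}})$ |
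| $R$ | excluded | $\exp(-\Theta(T/(\log T)^{\frac{d+1}{\alpha}}))$ | $\Theta(T(\log T/T)^{\frac{\alpha}{d+1}})$ |

The third row improves both the regret and the budget of (1) under the conventions of its own proof. The fourth shows that the surplus saves a further power of $T$.

## 6 Conclusion

When the best model is almost surely unique and queries may guide the output, a polynomially small fraction of queried rounds removes the regret of non-parametric model selection. We found the optimal exponent of that fraction, and its exact order when $2\alpha<d+1$. A logarithmic gap remains when $2\alpha\ge d+1$. We have not optimized the dependence of the constants on $G$ and $d$.

# Appendix

## A The regret bound

### A.1 Assumptions

**Assumption A.1 (Dimension).** Every open ball of radius $r<R_{\mathcal X}$ centered in $\operatorname{supp}\mu$ has mass at least $C_dr^d$.

**Assumption A.2 (Smoothness).** Every $f_g$ is $\lambda$-Lipschitz.

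**Assumption A.3 (Margin).** For all $s>0$, the set $W(s)=\{x:0<\Delta_g(x)\le s\text{ for some }g\}$ has mass at most $C_\alpha s^\alpha$.

**Assumption A.4 (Boundedness).** Rewards lie in $[0,1]$.

**Assumption A.5 (No ties).** The maximizer of $g\mapsto f_g(x)$ is unique for $\mu$-almost every $x$.

BALROG states A.3 only for small $s$, which is equivalent after enlarging $C_\alpha$. Its sub-Gaussian assumption follows from A.4.

### A.2 Notations

Let $W'(s)$ be the set of prompts at which at least two models have $\Delta_g\le s$. Under A.5 it equals $W(s)$ up to a null set. Put $\beta=\alpha$ when A.5 is assumed and $\beta=0$ otherwise. In both cases $\mu(W'(s))\le Cs^\beta$.

For a level-$\ell$ node $v$, let $D_v$ be the closed ball of radius $2r_\ell$ around its center. A child's ball lies inside its parent's, so $X_t\in D_v$ for every $v$ on the path of round $t$. On $D_v$, each of the functions $f_g-f_{g'}$ and $\Delta_g$ varies by at most $8\lambda r_\ell=\epsilon_\ell/8$.

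Level-$\ell$ centers are more than $r_\ell$ apart and almost surely lie in $\operatorname{supp}\mu$. Their balls of radius $r_\ell/2$ are disjoint, so A.1 gives, for measurable $S$,
$$\#\{v\text{ at level }\ell:D_v\subseteq S\}\le C\mu(S)\epsilon_\ell^{-d}. \tag{4}$$

A level-$\ell$ node *fails* if it closes and, for some $g,g'\in A_v$ and $x\in D_v$,
$$|\hat f_g-\hat f_{g'}-f_g(x)+f_{g'}(x)|>\epsilon_\ell/4 .$$
A node is *sound* if none of its strict ancestors fails. A round is sound if its serving node is. Counts of contested nodes include only those that serve at least one round.

| Notation | Meaning |
|---|---|
| $k_v,\ V_v$ | number and total spread of the queries at $v$ |
| $\mathcal Q_\ell,\ \Gamma_\ell$ | queried rounds at level $\ell$, and $\sum_{t\in\mathcal Q_\ell}\gamma(X_t)$ |
| $\Lambda_\ell$ | sum of $\Delta_{g_t}(X_t)$ over sound unqueried rounds at level $\ell$ |
| $e_t$ | $\max_{g\in A_v}\Delta_g(X_t)$, where $v$ serves round $t$ |
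| $n_\ell,\ \bar n_\ell$ | $\#\{t:X_t\in W(\epsilon_\ell)\}$, and $2C_\alpha T\epsilon_\ell^\alpha+L_\ell$ |
| $\delta_\ell$ | $e^{-L_\ell}$ |

### A.3 Proof of Theorem 4.2

The first lemma shows that the weights control the estimation error, and that a node needs many queries only if it sees a large spread.

**Lemma A.6.** *Let $\xi_i\in[0,1]$ and $0<a\le1/2$. The weights (3), with $H_k=\sum_{i\le k}\eta_i$, satisfy*
$$\frac a2\le\eta_i\le\frac12,\qquad \sum_{i\le k}\eta_i^2\xi_i\le1+2aH_k,\qquad k^2\le H_k\Big(2k+\frac1a\sum_{i\le k}\xi_i\Big).$$

*Proof.* Induction gives $0\le s_i\le1/a$. This proves the first claim and shows $|s_{i+1}-s_i|\le1$. Hence $\eta_i\le2\eta_{i+1}$ and $s_i\eta_{i+1}\le1$. Since $\eta_i-\eta_{i+1}=\eta_i\eta_{i+1}(\xi_i-as_i)$,
$$\eta_i^2\xi_i\le2\eta_i\eta_{i+1}\xi_i\le2(\eta_i-\eta_{i+1})+2a\eta_i .$$
Summing proves the second claim. Finally, $a\sum_{i\le k}s_i=\sum_{i\le k}\xi_i-s_{k+1}$, and Cauchy–Schwarz gives $k^2\le H_k\sum_{i\le k}(2+s_i)$. ∎

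At a contested node of level $\ell<J$, the total weight never exceeds $2L_\ell/a$. The lemma and the second closing condition therefore give
$$k_v^2\le CL_\ell\epsilon_\ell^{-2}(\epsilon_\ell k_v+V_v),\qquad v\text{ serves at most }CL_\ell\epsilon_\ell^{-2}\text{ rounds}. \tag{5}$$

**Lemma A.7.** *Let $v$ be a sound level-$\ell$ node with candidate set $A_v$, and let $x\in D_v$. Then $A_v$ contains every model that is optimal at $x$, and $\Delta_g(x)\le\epsilon_\ell$ for all $g\in A_v$.*

*Proof.* The claim is immediate at level 0. Suppose it holds at a node that closes without failing, and let $g^*$ be optimal at $x$. Then $\hat f_g-\hat f_{g^*}\le\epsilon_\ell/4$ for every candidate $g$, so $g^*$ survives. Every survivor satisfies $\Delta_g(x)\le\hat f_{g^*}-\hat f_g+\epsilon_\ell/4\le\epsilon_{\ell+1}$. ∎

In particular, sound uncontested nodes cause no loss, and $\Lambda_\ell\le\epsilon_\ell n_\ell$. The next lemma is proved in Appendix A.5.

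**Lemma A.8.** *For either trigger and each level $\ell$:*

1. *Given all the prompts, each level-$\ell$ node fails with probability at most $2G^2\delta_\ell$.*
2. *With probability at least $1-\delta_\ell$, at all times,*
$$V_\ell\le2G\Big(\Gamma_\ell+\sum_{t\in\mathcal Q_\ell}e_t\Big)+L_\ell. \tag{6}$$
3. *Both $\mathbb P(n_\ell>\bar n_\ell)$ and $\mathbb E(n_\ell-\bar n_\ell)_+$ are at most $\delta_\ell$.*

Now use the Surplus trigger. There are at most $T(J+1)$ nodes. With probability at least $1-T^{-2}$, no node fails, and (6) and $n_\ell\le\bar n_\ell$ hold at every level. We work on this event.

**The budget is not exhausted.** If $L\ge T$, the hypothesis gives $B\ge T$ for large $C$. Otherwise set $h_1=(L/T)^{1/(d+1)}$ and $h_2=(L/T)^{1/(d+2)}$, so that $\epsilon_J<h_1\le h_2$.

Consider a level with $\epsilon=\epsilon_\ell\ge h_1$. Its contested nodes have $D_v\subseteq W'(\epsilon)$, so by (4) there are at most $C\epsilon^{\alpha-d}$ of them. We have $N_\ell\le n_\ell$ and $L\le T\epsilon^{1+\alpha}$. Together with (5), this gives
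$$\epsilon N_\ell+L\le C\min\{T\epsilon^{1+\alpha},\,L\epsilon^{\alpha-d-1}\}.$$
The trigger ensures $V_\ell\le2G\epsilon N_\ell+L+1$. Cauchy–Schwarz and (5) then give $q_\ell^2\le CL\epsilon^{\alpha-d-2}(\epsilon N_\ell+L)$, so
$$q_\ell\le C\min\big\{\sqrt{TL}\,\epsilon^{\alpha-\frac{d+1}2},\ L\epsilon^{\alpha-d-\frac32}\big\}.$$
We sum over three ranges of levels.

- For $\epsilon\ge h_2$, the second bound sums to at most $CTh_2^{\alpha+1/2}$.
- For $h_1\le\epsilon<h_2$, the first bound is geometric, with endpoint values $CTh_1^\alpha$ and $CTh_2^{\alpha+1/2}$. Its sum is at most a constant times the larger one. If $2\alpha=d+1$, it has $O(\log T)$ equal terms instead.
- Let $\ell_1$ be the first level with $\epsilon_{\ell_1}<h_1$. Every query at a level $\ell\ge\ell_1$ has $X_t\in W(\epsilon_{\ell_1})$. There are at most $\bar n_{\ell_1}\le CTh_1^\alpha$ of these.

Since $\max\{h_1^\alpha,h_2^{\alpha+1/2}\}=(L/T)^\kappa$, the total is less than $B$.

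**The surplus covers the loss.** Consider the last unqueried round at a contested node of level $\ell$, if there is one. At that time, the trigger and (6) give
$$2G\epsilon_\ell N_\ell+L\le V_\ell\le2G(\Gamma_\ell+\epsilon_\ell q_\ell)+L .$$
Hence $\Lambda_\ell\le\epsilon_\ell(N_\ell-q_\ell)\le\Gamma_\ell$. Afterwards $\Lambda_\ell$ is constant and $\Gamma_\ell$ cannot decrease.

By the equality case of (2), our event contributes at most zero to $R$. Its complement contributes at most $T\cdot T^{-2}$. ∎

### A.4 Upper bounds in Theorems 4.3–4.5

To avoid logarithmic losses, we now allow some nodes to fail and account for their cost.

**Lemma A.9.** *Let $1\le u\le T\epsilon_J^{d+1}$ and $L_\ell=u+(\alpha+3)(J-\ell)$. In each case below there are quotas with the stated properties.*

*(a) If $\alpha+\beta<d+1$, then $R\le CT\epsilon_J^{1+\alpha}$ and*
$$\sum_\ell b_\ell\le C\big(\sqrt{Tu}\,\epsilon_J^{(\alpha+\beta-d-1)/2}+u\,\epsilon_J^{\beta-d-1}\big).$$

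*(b) If A.5 holds and $2\alpha<d+1$, then $R\le CT\epsilon_J^{1+\alpha}e^{-u}$ and $\sum b_\ell\le CT\epsilon_J^\alpha$.*

*(c) If A.5 holds and $u\le T\epsilon_J^{d+2}$, then $R^{\rm un}\le CT\epsilon_J^{1+\alpha}e^{-u}$ and $\sum b_\ell\le CT\epsilon_J^\alpha$.*

*(d) With all quotas zero, $R=R^{\rm un}\le C(T\epsilon_J^{1+\alpha}+u\,\epsilon_J^{\alpha-d-1})$.*

*Proof.* The choice of $L_\ell$ and the bound $u\le T\epsilon_J^\alpha$ give
$$\bar n_\ell\le CT\epsilon_\ell^\alpha,\qquad \delta_j\le\delta_\ell(\epsilon_\ell/\epsilon_j)^{\alpha+3}\quad(j\le\ell). \tag{7}$$
Consequently $\mathcal E:=\sum_\ell\delta_\ell T\epsilon_\ell^{1+\alpha}\le CT\epsilon_J^{1+\alpha}e^{-u}$.

**Step 1: unsound rounds.** Suppose the first failing node on the path of an unsound round has level $j$. That node is sound, so the round has $\Delta_{g_t}(X_t)\le\epsilon_j\mathbf 1\{X_t\in W(\epsilon_j)\}$ if it is unqueried. Paths depend only on the prompts. By Lemma A.8(1), the expected unqueried loss on unsound rounds is at most $C\mathcal E$.

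**Step 2: counting nodes.** For a contested level-$\ell$ node $v$, let $j(v)$ be the level of its first failing strict ancestor, or $\ell$ if it is sound. By Lemma A.7, $D_v\subseteq W'(\epsilon_{j(v)})$, and $e_t\le\epsilon_{j(v)}$ on the rounds it serves. Summing over these nodes, define
$$M_\ell=\sum_v(\epsilon_{j(v)}/\epsilon_\ell)^2 .$$
This is at least their number. By (4), sound nodes contribute at most $C\epsilon_\ell^{\beta-d}$. By (4), Lemma A.8(1) and (7), the expected contribution of the others is at most
$$C\sum_{j<\ell}\delta_j\,\epsilon_j^\beta\epsilon_\ell^{-d}\,(\epsilon_j/\epsilon_\ell)^2\le C\delta_\ell\epsilon_\ell^{\beta-d}.$$

Let $E_\ell$ be the event that $M_\ell\le C\epsilon_\ell^{\beta-d}$, that $n_\ell\le\bar n_\ell$, and that (6) holds.

Under A.5, also require in $E_J$ that unsound contested nodes serve at most $T\epsilon_J^\alpha$ rounds in total. Such a round has $X_t\in W'(\epsilon_j)$, where $j$ is its first failing level. Their expected number is therefore at most $C\sum_j\delta_jT\epsilon_j^\alpha\le C\delta_JT\epsilon_J^\alpha$.

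Markov's inequality and Lemma A.8 give $\mathbb P(E_\ell^c)\le C\delta_\ell$. Hence
$$\sum_\ell\mathbb E[\Lambda_\ell\mathbf 1_{E_\ell^c}]\le\sum_\ell\epsilon_\ell\big(\bar n_\ell\,\mathbb P(E_\ell^c)+\mathbb E(n_\ell-\bar n_\ell)_+\big)\le C\mathcal E .$$
With Step 1, this yields
$$R\le C\mathcal E+\sum_\ell\mathbb E[(\Lambda_\ell-\Gamma_\ell)\mathbf 1_{E_\ell}],\qquad R^{\rm un}\le C\mathcal E+\sum_\ell\mathbb E[\Lambda_\ell\mathbf 1_{E_\ell}]. \tag{8}$$

**Step 3: an exhausted quota has paid for its level.** Fix $\ell<J$, work on $E_\ell$, and drop the subscript $\ell$. Let $S=\sum_vk_v^2$. Cauchy–Schwarz gives $\epsilon q\le\sum_v\epsilon_{j(v)}k_v\le\epsilon\sqrt{MS}$. By (5) and (6),
$$S\le CL\epsilon^{-2}\big(\Gamma+L+\epsilon\sqrt{MS}\big).$$
If $q>0$, then $M\ge1$, and solving for $S$ gives $S\le C\epsilon^{-2}(L\Gamma+L^2M)$. Since $q^2\le MS$, for some constant $C_1\ge1$,
$$q\le F(\Gamma):=C_1\big(\sqrt{L\Gamma}\,\epsilon^{(\beta-d)/2-1}+L\epsilon^{\beta-d-1}\big).$$

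Choose $b=\lceil F(\epsilon\bar n)\rceil$. If the run ends with $q<b$, every contested round at this level was queried, so $\Lambda=0$. If it ends with $q=b$, strict monotonicity of $F$ gives $\Gamma\ge\epsilon\bar n\ge\Lambda$. In both cases $\Lambda\le\Gamma$. Moreover, by (7),
$$b\le C\big(\sqrt{TL}\,\epsilon^{(\alpha+\beta-d-1)/2}+L\epsilon^{\beta-d-1}\big).$$

**Step 4: the four cases.**

(a) Use the quotas of Step 3 and $b_J=0$. Both exponents of $\epsilon$ are negative and $L_\ell$ is linear in $J-\ell$, so the quotas have the stated sum. Apply (8) with $\mathbb E\Lambda_J\le C_\alpha T\epsilon_J^{1+\alpha}$.

(b) Take $b_J=\lceil\bar n_J+T\epsilon_J^\alpha\rceil$ instead. On $E_J$, every contested round at level $J$ is queried, so $\Lambda_J=0$. The other quotas sum to at most $CT\epsilon_J^\alpha$ because $u\le T\epsilon_J^{d+1}$.

(c) Keep this $b_J$, and take $b_\ell=\lceil CL_\ell\epsilon_\ell^{\alpha-d-2}\rceil$ for $\ell<J$. On $E_\ell$, (5) shows that every contested round at level $\ell$ is queried, so $\Lambda_\ell=0$. These quotas sum to at most $Cu\,\epsilon_J^{\alpha-d-2}\le CT\epsilon_J^\alpha$.

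(d) This is the known passive rate, which we prove for completeness. Fix $i<J$ and consider the sound rounds whose loss lies in $(\epsilon_{i+1},\epsilon_i]$. They are served by contested nodes at levels at most $i$. The level-$i$ node on the path of such a round has $D_v\subseteq W(2\epsilon_i)$. By (4), there are at most $C\epsilon_i^{\alpha-d}$ such nodes, and they have at most that many ancestors at each level. By (5), these rounds lose at most
$$C\epsilon_i^{1+\alpha-d}\sum_{\ell\le i}L_\ell\epsilon_\ell^{-2}\le CL_i\epsilon_i^{\alpha-d-1}.$$
Sum over $i<J$. Losses of size at most $\epsilon_J$ add at most $C_\alpha T\epsilon_J^{1+\alpha}$ in expectation, and Step 1 covers the unsound rounds. ∎

To deduce the theorems, say that we *use scale $s\le1$* when $J$ is chosen with $s\le\epsilon_J<2s$. Let $A$ be a large constant.

- Part (d), with $u=1$ and scale $T^{-1/(d+2)}$, gives regret $CT^{1-(1+\alpha)/(d+2)}$ at every budget.
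- For the second phase of Theorem 4.3, use (a) with $u=1$ and scale $A(T/B^2)^{1/(d+1-2\alpha)}$. Since $B\le B_2$, we have $T\epsilon_J^{d+1}\ge1$. The first budget term therefore dominates, and the total is at most $B$.
- For the third phase, use (b) with $u=A^{-1}(B/B_2)^{(d+1)/\alpha}$ and scale $(u/T)^{1/(d+1)}$. The quotas sum to at most $B$, and the power of $u$ in the regret is absorbed by the exponential. If $u<1$, the second-phase bound at budget $B_2$ suffices.
- For Theorem 4.4, when the second entry of the minimum is smaller, use (a) with $\beta=0$, $u=1$, and scale $A$ times that entry. Here $T\epsilon_J^{d+1}\ge T/B\ge1$.
- For Theorem 4.5, use (c) with $u=A^{-1}(B/B_3)^{(d+2)/\alpha}$ and scale $(u/T)^{1/(d+2)}$. If $u<1$, use (d). ∎

### A.5 Concentration inequalities

*Proof of Lemma A.8.* For the first two parts, condition on all the prompts. The reward vectors are then independent. The serving node, query decision and weight of round $t$ are determined before $Y_t$. We use Ville's inequality: a nonnegative supermartingale starting at 1 ever exceeds $e^L$ with probability at most $e^{-L}$. We drop the subscript $\ell$.

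(1) Fix a node and an ordered pair $g,g'$. Let $Z_i$ be the difference of their rewards on the node's $i$-th query, and $\bar Z_i$ its conditional mean. We have $e^{y-y^2}\le1+y$ for $y\ge-1/2$ (Cesa-Bianchi et al., 2007). Hence
$$\exp\Big(\sum_i\eta_i(Z_i-\bar Z_i)-\sum_i\eta_i^2Z_i^2\Big)$$
is a supermartingale. For $g,g'\in A_v$ we have $Z_i^2\le\xi_i$. Outside an event of probability $G^2\delta$, Lemma A.6 shows that closing with total weight $H\ge L/a$ implies, for all such pairs,
$$\frac1H\Big|\sum_i\eta_i(Z_i-\bar Z_i)\Big|\le\frac{1+2aH+L}{H}\le4a=\frac\epsilon8 .$$

For the second closing condition, let $m=\lceil128L/\epsilon^2\rceil$. By Azuma–Hoeffding, the probability that a given model has $m$ unqueried plays at the node, with average noise above $\epsilon/16$ in absolute value, is at most $2e^{-m\epsilon^2/128}\le2\delta$.

Outside these events, $\hat f_g-\hat f_{g'}$ has noise at most $\epsilon/8$. Its bias at any $x\in D_v$ is also at most $\epsilon/8$, because each $f_g$ varies by at most $\epsilon/16$ on $D_v$. The failure probability is thus at most $(G^2+2G)\delta\le2G^2\delta$.

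(2) The spread $\xi$ of a query is at most $\sum_{g\in A_v}(\max_{g'}Y_t^{g'}-Y_t^g)$. Its conditional mean $\bar\xi$ is therefore at most $G(\gamma(X_t)+e_t)$. Since $e^\xi\le1+2\xi$ on $[0,1]$, the process $\exp\sum_{t\in\mathcal Q_\ell}(\xi_t-2\bar\xi_t)$ is a supermartingale. Ville's inequality gives (6).

(3) The variable $n$ is binomial, so $\mathbb Ee^{n-\bar n}\le e^{2\mathbb En-\bar n}\le\delta$. Both claims follow. ∎

## B Lower bounds

### B.1 Construction

Divide $[0,1]^d$ into $K^d$ cubes of side $h=1/K$, indexed by $j\in\{1,\dots,K\}^d$. The *core* $S_j$ is the concentric cube of side $h/2$. Let $\mu$ be uniform on the union of the cores, so $\mu(S_j)=h^d$. All norms are sup norms.

Assumption A.1 holds with $C_d=4^{-d}$. Indeed, a ball of radius $r\le4h$ centered in a core contains a subcube of that core of side $r/8$, on which the density is $2^d$. For $4h<r\le1$, the ball contains at least $(r/2h)^d$ whole cores.

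For $|z|\le1/8$ and $0\le\gamma\le1/4$, define a law $P_{z,\gamma}$ for $(Y^1,Y^2)$ by
$$P(1,0)=\gamma+z_+,\qquad P(0,1)=\gamma+(-z)_+,\qquad P(0,0)=P(1,1)=\frac{1-2\gamma-|z|}2 .$$
All other models have reward zero. The two means are $(1\pm z)/2$, and the surplus is $\gamma$.

Put $\epsilon=h/8$. A *profile* is an integer function $\phi$ on the indices with $|\phi|\le K$ and $|\phi(i)-\phi(j)|\le2\|i-j\|$. It defines the instance with law $P_{\epsilon\phi(j),\gamma}$ on $S_j$.

Distinct cores are at distance at least $h\|i-j\|/2$. The means are thus 1-Lipschitz on the support and extend to the cube with the same constant. Assumption A.5 holds if $\phi$ never vanishes, and A.3 holds if
$$h^d\,\#\{j:0<|\phi(j)|\le s\}\le C(sh)^\alpha\qquad(1\le s\le K), \tag{9}$$
with $C$ depending only on $d,\alpha$. By (2), every learner has $R\ge R^{\rm un}-\gamma B$ on these instances.

We put priors on $\phi$ and bound the prior-averaged regret. Given an event $\mathcal H$ concerning $\phi$, write $\mathbb P^{t,j}_{\mathcal H}$ for the law of the learner's random seed, its observations before round $t$, and $X_t$, conditional on $\mathcal H$ and $X_t\in S_j$.

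**Lemma B.1.** *Let $\mathcal J$ be a set of indices. Suppose that for every $j\in\mathcal J$ there is an event $\mathcal H_j$ of prior probability at least $1/2$. Suppose also that for every model $g$ there is an event $\mathcal H_{j,g}$ of probability at least $p$ on which $\Delta_g\ge\epsilon$ on $S_j$. Assume that, for all $t$ and all events $E$,*
$$\mathbb P^{t,j}_{\mathcal H_j}(E)\ge\frac1{2G}\quad\Longrightarrow\quad\mathbb P^{t,j}_{\mathcal H_{j,g}}(E)\ge\tau. \tag{10}$$
*If $B\le Th^d|\mathcal J|/8$, then the averaged $R^{\rm un}$ is at least $\frac12Th^d|\mathcal J|\,\epsilon p\tau$.*

*Proof.* Suppose the learner queries at time $t$ with probability at least $1/2$ under $\mathbb P^{t,j}_{\mathcal H_j}$. Then the pair $(t,j)$ contributes at least $h^d/4$ to the expected number of queries. At most $4B/h^d\le T|\mathcal J|/2$ pairs are of this kind.

For every other pair, some model $g$ is played without a query with probability at least $1/(2G)$. By (10), that pair contributes at least $h^dp\tau\epsilon$ to the loss. ∎

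Data processing gives
$$P(E)\log\frac1{P'(E)}\le\mathrm{KL}(P\|P')+\log2. \tag{11}$$
Thus, if the divergence between the two laws in (10) is at most $D$, we may take $\tau=4^{-G}e^{-2GD}$. Whenever $\mathcal H_{j,g}$ is not specified below, it equals $\mathcal H_j$.

### B.2 Polynomial lower bounds

**Lemma B.2.** *Let $0<\gamma\le1/4$ and $\beta\in\{0,\alpha\}$. Put $\tilde\gamma=\gamma$ if $\beta=\alpha$, and $\tilde\gamma=\gamma+h$ if $\beta=0$. There are constants $0<c_1\le1$ and $C_2$ with the following property. If $B\le c_1Th^\beta$, some prior on instances with surplus $\gamma$ forces*
$$R^{\rm un}\ge c_1Th^{1+\alpha}\exp\!\big(-C_2(Th^{d+2}+Bh^{d+2-\beta}/\tilde\gamma)\big).$$
*The instances satisfy A.1–A.4, and also A.5 if $\beta=\alpha$.*

*Proof.* Let $Q_j$ be the number of queries in $S_j$.

**Case $\beta=\alpha$.** Let $k=\lceil K^{1-\alpha/d}\rceil$. Give the $m=k^d\asymp h^{\alpha-d}$ indices with $\|j\|\le k$ independent uniform signs. Elsewhere set $\phi(j)=\|j\|-k$. This is a profile, and (9) follows from $h^d(k+s)^d\le C(h^\alpha+(sh)^d)$.

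Let $\mathcal J$ consist of the signed indices with $\mathbb EQ_j\le2B/m$, so $|\mathcal J|\ge m/2$. Take $\mathcal H_j=\{\phi(j)=1\}$, $\mathcal H_{j,1}=\{\phi(j)=-1\}$, and $p=1/2$. A query in $S_j$ has divergence
$$\mathrm{KL}(P_{\epsilon,\gamma}\|P_{-\epsilon,\gamma})=\epsilon\log(1+\epsilon/\gamma)\le\epsilon^2/\gamma .$$

**Case $\beta=0$.** Form $m=\lfloor K^{d-\alpha}\rfloor$ disjoint groups of $n=\lfloor K^d/m\rfloor$ indices. They cover at least half of all indices, and $n\le2h^{-\alpha}$. Start from $\phi=0$. Independently in each group, with probability $1/2$, give one uniformly chosen index a uniform sign. Condition (9) holds because $mh^d\le h^\alpha$.

Let $\mathcal J$ consist of the grouped indices with $\mathbb EQ_j\le4Bh^d$, so $|\mathcal J|\ge K^d/4$. Let $\mathcal H_j$ be the event that $\phi$ vanishes on the group of $j$. Take $\mathcal H_{j,1}=\{\phi(j)=-1\}$, $\mathcal H_{j,2}=\{\phi(j)=1\}$, and $p=1/(4n)\ge h^\alpha/8$. Bounding KL by $\chi^2$, a query in $S_j$ has divergence
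$$\mathrm{KL}(P_{0,\gamma}\|P_{\pm\epsilon,\gamma})\le C\epsilon^2/(\gamma+\epsilon).$$

**Both cases.** We have $h^d|\mathcal J|\ge ch^\beta$, $ph^d|\mathcal J|\ge ch^\alpha$, and $\mathbb E[Q_j\mid\mathcal H_j]\le CBh^{d-\beta}$. The profile outside $j$ has the same law under $\mathcal H_j$ and $\mathcal H_{j,g}$. An unqueried observation in $S_j$ has divergence at most $Ch^2$, since it compares Bernoulli means in $[7/16,9/16]$ that differ by at most $\epsilon$. Convexity and the chain rule give
$$D\le C\big(Th^{d+2}+Bh^{d+2-\beta}/\tilde\gamma\big).$$
Lemma B.1 finishes the proof. ∎

We next make the surplus too small to cancel this loss. Put
$$c_0=\tfrac12c_1e^{-6C_2},\qquad \gamma=\min\{1/4,\ c_0Th^{1+\alpha}/B\}.$$
Suppose that $Th^{d+2}\le1$, that $B\le c_1Th^\beta$, and that
$$B^2h^{d+1-\alpha-\beta}\le c_0T\qquad\text{or}\qquad\big(\beta=0\text{ and }Bh^{d+1}\le1\big).$$
Then $Bh^{d+2-\beta}/\tilde\gamma\le5$, and Lemma B.2 gives
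$$R\ge R^{\rm un}-\gamma B\ge c_0Th^{1+\alpha}. \tag{12}$$

In the next three proofs, $h$ is rounded down to the reciprocal of an integer. This changes it by a factor of at most two.

**Proof of the lower bound in Theorem 4.4.** Apply (12) with $\beta=0$ and
$$h=\min\big\{T^{-1/(d+2)},\ \max\{(c_0T/B^2)^{1/(d+1-\alpha)},\,B^{-1/(d+1)}\}\big\}.\qquad∎$$

**Proof of the polynomial lower bounds in Theorem 4.3.** Take $\beta=\alpha$. If $B\le cB_1$, then $h=T^{-1/(d+2)}$ meets the conditions of (12) for every $\alpha\le d$.

If $2\alpha<d+1$ and $B\le cB_2$, take
$$h=\min\{T^{-1/(d+2)},\ (c_0T/B^2)^{1/(d+1-2\alpha)}\}.$$
For small $c$ we have $h\ge\frac12T^{-1/(d+1)}$, and hence $B\le c_1Th^\alpha$. So (12) applies. The range $cB_2\le B\le B_2$ follows from Appendix B.3 at budget $\lceil B_2\rceil$, since $R_\star$ is nonincreasing in $B$. ∎

**Proof of Proposition 4.1.** Use the sign prior with $\gamma=1/4$ and $h=T^{-1/(d+2)}$. Reveal $Y_1,\dots,Y_t$ before $g_t$ is chosen. Given that $X_t$ lies in a signed core $S_j$, the divergence between the two values of $\phi(j)$ is at most $4\epsilon^2(Th^d+1)\le1$.

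If $g_t=1$ has probability at least $1/2$ when $\phi(j)=1$, then by (11) it has probability at least $e^{-2}/4$ when $\phi(j)=-1$. Under at least one sign, therefore, the learner loses $\epsilon$ with constant probability. Summing over rounds and signed cores gives $R^{\rm id}\ge cTmh^d\epsilon\ge cTh^{1+\alpha}$. ∎

### B.3 Exponential lower bounds

**Proof of the lower bound in Theorem 4.5.** Apply Lemma B.2 with $\beta=\alpha$ and $\gamma=1/4$. Take $h=\max\{T^{-1/(d+2)},(B/(c_1T))^{1/\alpha}\}$, rounded up to the reciprocal of an integer. The quantity in the exponent is at most $CTh^{d+2}\le C(1+(B/B_3)^{(d+2)/\alpha})$. ∎

**Proof of the third lower bound in Theorem 4.3.** Even a small surplus could cancel an exponentially small loss, so we take $\gamma=0$. A single outcome with unequal rewards now reveals the better model on its core. We therefore hide sign changes in cores too small to be likely to contain such an outcome.

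**The prior.** Let $K=3rK'$ for positive integers $r,K'$, and put $w=rh=1/(3K')$ and $k=3r\lceil(K')^{1-\alpha/d}\rceil$. Divide $\{1,\dots,k\}^d$ into cubic blocks of side $3r$. There are $\asymp w^{\alpha-d}$ blocks, and each has a central subcube of $r^d$ indices.

Start from $\phi(i)=\max\{r,\|i\|-k\}$. Independently in each block, with probability $1/2$, choose a central index $j$ uniformly and create a *hole*:
$$\phi(j)=-1,\qquad \phi(i)=\|i-j\|\quad\text{for }0<\|i-j\|<r .$$
The hole stays inside its block. Adjacent values differ by at most 2, so $\phi$ is a profile, and it never vanishes.

For $s<r$, the left side of (9) is at most $Cw^{\alpha-d}(sh)^d\le C(sh)^\alpha$. For $s\ge r$, it is at most $h^d(k+s)^d\le C(w^\alpha+(sh)^d)\le C(sh)^\alpha$. Thus A.1–A.5 hold.

Let $\mathcal J$ be the set of all central indices, so $h^d|\mathcal J|\ge c_2w^\alpha$ for a constant $c_2>0$. Let $\mathcal H_j$ be the event that the block of $j$ has no hole, and $\mathcal H_{j,1}$ the event of a hole at $j$. Then $p=1/(2r^d)$.

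**Change of measure.** Assume $r^d\ge GTw^{d+1}$, which is the same as $Th^dr\epsilon\le1/(8G)$. Reveal to the learner all past reward vectors and the states of the other blocks.

Under $\mathcal H_j$, the outcome $(1,0)$ has occurred in $S_j$ with probability at most $1/(8G)$. If it has not, the likelihood ratio of $\mathcal H_j$ to $\mathcal H_{j,1}$ is at most $e^Z$. Here $Z$ sums $\log(r/\|i-j\|)$ over past outcomes $(1,0)$ in cores $S_i$ with $0<\|i-j\|<r$. This bound holds because outcomes with equal rewards have ratio at most 1, and $(0,1)$ does not occur in this block under $\mathcal H_j$.

Since
$$\sum_{0<\|i-j\|<r}\log\frac r{\|i-j\|}\le\int_1^r(3s)^d\,\frac{ds}s\le(3r)^d,$$
we have $\mathbb E[Z\mid\mathcal H_j]\le(3r)^d/(8G)$. By Markov's inequality, $Z>(3r)^d$ has probability at most $1/(8G)$.

Removing these two exceptional events from an event of probability at least $1/(2G)$ leaves probability at least $1/(4G)$. Hence (10) holds with $\tau=e^{-(3r)^d}/(4G)$.

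**Parameters.** Let $B_2\le B\le cT$ and $u=(B/B_2)^{(d+1)/\alpha}\ge1$. Choose $K'$ so that $w$ lies between $(8B/(c_2T))^{1/\alpha}$ and twice that value. Then $B\le Th^d|\mathcal J|/8$ and $Tw^{d+1}\asymp u$. Take $r=\lceil(GTw^{d+1})^{1/d}\rceil$, so that $r^d\le Cu$. Since $\gamma=0$, Lemma B.1 gives
$$R\ \ge\ R^{\rm un}\ \ge\ cTw^{1+\alpha}r^{-d-1}e^{-(3r)^d}\ \ge\ cT^{1-\frac{1+\alpha}{d+1}}e^{-Cu}.\qquad∎$$
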